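# When can the latent system be measured? Entanglement in quantum models with inference and generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorenz, Brunner and Benedetti showed that a joint state of a visible and a latent system has inference and generation channels, in the Leifer–Spekkens sense, exactly when it has positive partial transpose (PPT). Such a model may be entangled. We ask whether this entanglement is ever needed to represent data, or whether the latent system could always be replaced by a classical record.

We prove that the latent system of every such model admits a measurement that increases the $\chi^2$-information lost in inference by a factor of at most seven, for all inputs at once and in all dimensions. It follows that a classical latent system reconstructs the data well whenever inference loses little Holevo information. The same holds if the model has reconstruction error $\varepsilon$ and the samples have rank $e^{o(1/\sqrt\varepsilon)}$. Without such conditions the advantage of entanglement is as large as it can be. Building on the recent disproof of the PPT$^k$ conjecture, we construct for every $\varepsilon>0$ a data source that a PPT model reconstructs with error at most $\varepsilon$, while every measure-and-prepare scheme has error at least $1-\varepsilon$.

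## 1 Introduction

A standard test of a learnt representation is to encode a data point, decode the result and compare it with the original. The test also makes sense when the data points are quantum states [ROA17]. There is then a further choice to make, since the representation may be a quantum system or a classical record. A classical record can be stored, copied and inspected, so one would like to know when a quantum representation is needed.

Lorenz, Brunner and Benedetti [LBB26] recently proposed a framework in which encoder and decoder must be two factorisations of one joint state of a visible system $X$ and a latent system $Y$. For the Leifer–Spekkens (LS) notion of factorisation [LS13], they proved that the admissible joint states are precisely the PPT states. Some of these are entangled. This suggests a question that, to our knowledge, has not been considered:

*Is there any data that an entangled model can represent and a model with a classical latent system cannot?*

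What is known about PPT entanglement points both ways. It does not improve the teleportation fidelity of uniformly random states [HHH99], and it gives no exponential advantage in Pauli-channel learning [KJO26]. It can, however, yield secret key [HHHO05] and improve metrology [TV18].

The closest work concerns compositions of PPT channels, of which inference followed by generation is an example. Powers of a PPT channel approach the entanglement-breaking channels [KMP18], and reach them after finitely many steps [RJP18, Par26]. Entanglement is therefore useless for *exact* reconstruction. The general bounds on the number of steps, surveyed in [CF26], are linear in the dimension, so for approximate reconstruction they only help when the error is below the inverse dimension. Two steps do not suffice in general [Ope26], and Correia and Faisal showed that no fixed number does [CF26]. On the other hand, Das, Bäuml and Horodecki proved that two PPT channels in series transmit no secret key [DBH26]. Their result concerns secrecy and does not provide a classical substitute for the channel.

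In this work we construct such a substitute, with a guarantee independent of all dimensions, and we show where it stops working. The answer to the question has two parts.

- If quality is measured by the information that inference loses, entanglement gains at most a constant factor in $\chi^2$-information (Thm. 8). In terms of relative entropy, every PPT channel $\mathcal E$ and full-rank state $\sigma$ admit a measure-and-prepare channel $\mathcal R'$ such that, for all states $\omega$,
$$1-F\big(\omega,\mathcal R'(\omega)\big)\le 56\,\big[D(\omega\|\sigma)-D(\mathcal E(\omega)\|\mathcal E(\sigma))\big].$$
- If quality is measured by reconstruction error, entanglement can make the difference between errors $\varepsilon$ and $1-\varepsilon$ (Thm. 16). This requires a source with $e^{\Omega(1/\varepsilon)}$ members, some of rank $e^{\Omega(1/\sqrt\varepsilon)}$, however large the systems are (Thm. 12).

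Sec. 2 fixes notation and Sec. 3 makes the question precise. Sec. 4 constructs the measurement of the latent system, and Sec. 5 derives the consequences for reconstruction. Sec. 6 gives the separation, which is the only result that relies on [CF26]. Sec. 7 discusses what remains open. The technical proofs are in App. A.

## 2 Preliminaries

### 2.1 Notation and conventions

All systems are finite-dimensional and logarithms are natural. We omit identity factors in tensor products. We write $\langle A,B\rangle=\operatorname{tr}[A^\dagger B]$ and $\|A\|_2$ for the Hilbert–Schmidt inner product and norm. The relative entropy is $D(\alpha\|\beta)$ and the fidelity is $F(\alpha,\beta)=\|\alpha^{1/2}\beta^{1/2}\|_1$. For states,
$$1-F(\alpha,\beta)\le\tfrac12\|\alpha-\beta\|_1\le\sqrt{2\big(1-F(\alpha,\beta)\big)}.\tag{1}$$

A channel $\Lambda$ has adjoint $\Lambda^*$. Its Jamiołkowski operator $J(\Lambda)$ is defined by $\operatorname{tr}[J(\Lambda)(A\otimes B)]=\operatorname{tr}[\Lambda(A)B]$. The channel is *PPT* if $J(\Lambda)\succeq0$, or equivalently if it stays completely positive when composed with a transposition. It is *entanglement breaking* (EB) if $J(\Lambda)$ is separable, or equivalently if it is a measure-and-prepare channel [HSR03].

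A *measurement* $\mathcal M$ is a finite POVM $\{M_y\}$ with non-zero elements, viewed as a channel with classical output.

### 2.2 Some useful facts

Let $\Lambda$ be a channel and $\alpha$ a full-rank reference state on its input. Put $\beta=\Lambda(\alpha)$. All outputs of $\Lambda$ lie in the support of $\beta$, and we always restrict the output system to this support. Define
$$T_\Lambda(\xi)=\beta^{-1/4}\Lambda\big(\alpha^{1/4}\xi\alpha^{1/4}\big)\beta^{-1/4},\qquad P_\Lambda=T_\Lambda^\dagger T_\Lambda,\qquad \Delta_\alpha(\xi)=\alpha\xi\alpha^{-1}.$$

The map $T_\Lambda$ preserves hermiticity and is a Hilbert–Schmidt contraction [TKR+10]. With matching reference states, $T_{\Lambda_2\circ\Lambda_1}=T_{\Lambda_2}T_{\Lambda_1}$. The adjoint is given by
$$T_\Lambda^\dagger\big(\beta^{1/4}c\,\beta^{1/4}\big)=\alpha^{1/4}\Lambda^*(c)\,\alpha^{1/4}.\tag{2}$$
Thus $T_\Lambda^\dagger=T_{\mathcal P}$, where $\mathcal P(\cdot)=\alpha^{1/2}\Lambda^*(\beta^{-1/2}\cdot\beta^{-1/2})\alpha^{1/2}$ is the Petz recovery channel [Pet88].

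Inequalities between maps such as $P_\Lambda$ are meant as inequalities of quadratic forms. It suffices to check them on Hermitian $\xi$.

**Lemma 1.**

1. If $\Lambda$ is PPT, then for every operator $c$ both $\|\Lambda^*(c)\alpha^{1/2}\|_2$ and $\|\alpha^{1/2}\Lambda^*(c)\|_2$ are at most $\|\beta^{1/4}c\beta^{1/4}\|_2$. Equivalently, the two maps $T_\Lambda\Delta_\alpha^{\pm1/4}$ are contractions.
2. If both marginals of a bipartite state $\Xi$ equal $\alpha$, then $\operatorname{tr}[\Xi(a\otimes a)]\le\|\alpha^{1/4}a\alpha^{1/4}\|_2^2$ for all Hermitian $a$.

**Lemma 2.** Let $g$ be an entire function with $|g|\le1$ on the strip $0\le\operatorname{Re}z\le\frac12$. Then for $0<x\le\frac14$,
$$1-\operatorname{Re}g(\tfrac14)\le\frac{1-\operatorname{Re}g(x)}{2x}.$$

*Proofs.* See App. A.1. ∎

## 3 The framework

### 3.1 Data, models and reconstruction

Following [LBB26], a *data source* is an ensemble $\{(p_i,\sigma_i)\}_{i=1}^k$ of states on $X$, with $p_i>0$ and average $\sigma=\sum_ip_i\sigma_i$. We call the $\sigma_i$ its *samples*. The user receives a sample without being told its label.

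**Definition 3.** A *model* of the source is a PPT state $\rho$ on $X\otimes Y$ with $\rho_X=\sigma$. Write $\tau=\rho_Y$, and restrict both systems so that $\sigma$ and $\tau$ have full rank. The *inference channel* $\mathcal E$ and the *generation channel* $\mathcal D$ are
$$\mathcal E(A)=\operatorname{tr}_X\big[\sigma^{-1/2}\rho\,\sigma^{-1/2}A\big],\qquad \mathcal D(B)=\operatorname{tr}_Y\big[\tau^{-1/2}\rho\,\tau^{-1/2}B\big].$$
The *round trip* of the model is $\mathcal R=\mathcal D\circ\mathcal E$.

By [LBB26], these are exactly the models with inference and generation for the LS construction. Both channels are PPT, and $\mathcal D$ is the Petz channel of $\mathcal E$, so $\mathcal R(\sigma)=\sigma$. Conversely, any PPT channel $\mathcal E$ is the inference channel of the model $\sigma^{1/2}J(\mathcal E)\sigma^{1/2}$.

**Definition 4.** The *reconstruction error* of a channel $\mathcal N$ on $X$ is
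$$\operatorname{err}(\mathcal N)=\sum_ip_i\,\tfrac12\|\sigma_i-\mathcal N(\sigma_i)\|_1,$$
and that of a model is $\operatorname{err}(\rho)=\operatorname{err}(\mathcal R)$. Given a measurement $\mathcal M$ on $Y$, the *measured model* is $\rho'=(\mathcal I\otimes\mathcal M)(\rho)$.

The measured model is a model of the same source, with a classical latent system and inference channel $\mathcal M\circ\mathcal E$. Its round trip $\mathcal R'$ is EB, as is that of any separable model.

### 3.2 The information lost in inference

For a model $\rho$, take $\sigma$ as reference state and abbreviate $T=T_{\mathcal E}$ and $P=T^\dagger T$. Then $T_{\mathcal D}=T^\dagger$ and $T_{\mathcal R}=P$.

**Definition 5.** The *loss form* of $\rho$ is $L_\rho(\xi)=\|\xi\|_2^2-\|T\xi\|_2^2=\langle\xi,(1-P)\xi\rangle$.

This is the Dirichlet form of the round trip. It has a direct meaning in terms of the divergence $\chi^2(\omega\|\sigma)=\operatorname{tr}[\sigma^{-1/2}\omega\sigma^{-1/2}\omega]-1$ of [TKR+10]:
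$$L_\rho\big(\sigma^{-1/4}\omega\sigma^{-1/4}\big)=\chi^2(\omega\|\sigma)-\chi^2\big(\mathcal E(\omega)\|\tau\big).$$

## 4 Every latent system can be measured

We first show that whatever passes through two PPT channels is also left behind in their environment.

**Lemma 6.** Let $\mathcal N=\Lambda_2\circ\Lambda_1$, where $\Lambda_1$ and $\Lambda_2$ are PPT channels, and let $\mathcal N^c$ be a complementary channel of $\mathcal N$. Then $P_{\mathcal N^c}\succeq P_{\mathcal N}$ for every full-rank reference state.

*Proof.* See App. A.2. ∎

This is an analogue for $\chi^2$-information of the key-breaking results of [Ope26, DBH26]. Like theirs, the proof plays complete positivity against complete copositivity. It also uses the purification formula for the quantum Fisher information [FI08], which we rederive in the form needed.

Information that is held in two places can be broadcast. The second step turns good broadcasting into a good measurement.

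**Lemma 7.** Let $\mathcal B$ be a channel from a system to two copies of it, both of whose marginals equal a channel $\mathcal S$. Suppose that $\mathcal S$ fixes the reference state $\alpha$ and that $S=T_{\mathcal S}$ is self-adjoint. Then there is a measurement $\mathcal M$ with $P_{\mathcal M}\succeq2S^2-1$.

*Proof.* See App. A.2. ∎

The proof applies $\mathcal B$ along a binary tree and measures the leaves, as in the no-cloning argument of [BBLW07]. The variance is then controlled by the second-moment calculation of Kesten and Stigum [KS66]. The cost of measuring the leaves depends on the dimension, but its contribution vanishes as the tree grows.

**Theorem 8.** For every model $\rho$ there is a measurement of the latent system such that the measured model $\rho'$ satisfies
$$L_{\rho'}(\xi)\le7\,L_\rho(\xi)\qquad\text{for all }\xi.$$

*Proof.* Work on $Y$ with reference state $\tau$. Let $\mathcal N=\mathcal E\circ\mathcal D$ and $Q=T_{\mathcal N}=TT^\dagger$. By Lem. 6, $P_{\mathcal N^c}\succeq Q^2$.

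Define $\mathcal B$ in three steps: apply a Stinespring isometry of $\mathcal N$, apply the Petz channel of $\mathcal N^c$ to the environment, and swap the two outputs with probability $\frac12$. The common marginal $\mathcal S$ fixes $\tau$, and $S=\frac12(Q+P_{\mathcal N^c})$ is self-adjoint.

Every self-adjoint $A$ satisfies $A^2\succeq2A-1$. Hence the measurement from Lem. 7 obeys
$$P_{\mathcal M}\succeq2S^2-1\succeq4S-3\succeq2Q+2Q^2-3\succeq6Q-5.$$
Therefore
$$P_{\mathcal M\circ\mathcal E}=T^\dagger P_{\mathcal M}T\succeq6P^2-5P\succeq7P-6,$$
which says that $1-P_{\mathcal M\circ\mathcal E}\preceq7(1-P)$. ∎

The measurement depends only on $\rho$, and not on how $\sigma$ decomposes into samples. The PPT condition cannot be dropped: the identity channel on a qubit loses nothing, whereas every measurement loses something.

## 5 When classical latent systems suffice

### 5.1 From the loss form to reconstruction

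The link to reconstruction comes from evaluating the loss form on square roots of states.

**Lemma 9.** For every model $\rho$ and every state $\omega$ on $X$,
$$1-F\big(\omega,\mathcal R(\omega)\big)\le4L_\rho(\omega^{1/2}).$$

The next two lemmas bound the right-hand side. Write
$$\delta(\omega)=D(\omega\|\sigma)-D\big(\mathcal E(\omega)\|\tau\big),\qquad\bar\delta=\sum_ip_i\,\delta(\sigma_i).$$
Thus $\bar\delta$ is the Holevo information of the source that is lost in inference.

**Lemma 10.** For every model $\rho$ and every state $\omega$ on $X$, $L_\rho(\omega^{1/2})\le2\delta(\omega)$.

**Lemma 11.** Suppose all samples have rank at most $r$ and $\operatorname{err}(\rho)\le\varepsilon$, where $0<\varepsilon\le1$. Then
$$\sum_ip_i\,L_\rho(\sigma_i^{1/2})\le42\sqrt\varepsilon\,\log(er/\varepsilon).$$

*Proofs.* See App. A.3. ∎

Lem. 10 uses the analytic family of operators from the recoverability theorems of [Wil15, JRS+18]. Deducing Lem. 11 from it by continuity of the entropy would introduce the dimension of $X$. We avoid this by using the symmetry between inference and generation.

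**Theorem 12.** Let $\rho$ be a model with $\operatorname{err}(\rho)\le\varepsilon$, where $0<\varepsilon\le1$, and let $\rho'$ be the measured model of Thm. 8.

1. For all states $\omega$, $\;1-F(\omega,\mathcal R'(\omega))\le56\,\delta(\omega)$. In particular $\operatorname{err}(\rho')\le11\sqrt{\bar\delta}$.
2. If all samples have rank at most $r$, then $\operatorname{err}(\rho')\le49\,\big[\varepsilon\log^2(er/\varepsilon)\big]^{1/4}$.
3. If the source has $k$ samples, then $\operatorname{err}(\rho')\le15\sqrt{\varepsilon\log(1+k)}$.

*Proof.* Lem. 9 applied to $\rho'$, followed by Thm. 8, gives
$$1-F\big(\omega,\mathcal R'(\omega)\big)\le28L_\rho(\omega^{1/2}).$$
Parts 1 and 2 now follow from Lems. 10 and 11, Eq. (1) and concavity of the square root.

For part 3, let $\varepsilon_i$ and $\varepsilon_i'$ be the errors of $\mathcal R$ and $\mathcal R'$ on $\sigma_i$. Put $\omega_i=\frac12(\sigma_i+\sigma)$. Both round trips fix $\sigma$, so their errors on $\omega_i$ are $\varepsilon_i/2$ and $\varepsilon_i'/2$.

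We have $\frac12\sigma\preceq\omega_i\preceq\frac12(1+1/p_i)\sigma$. By operator monotonicity of the logarithm, the spectrum of $H_i=\log\omega_i-\log\sigma$ lies in an interval of length $\log(1+1/p_i)$. Data processing under $\mathcal D$ then gives
$$\begin{aligned}\delta(\omega_i)&\le D(\omega_i\|\sigma)-D(\mathcal R(\omega_i)\|\sigma)\\&=\operatorname{tr}\big[(\omega_i-\mathcal R(\omega_i))H_i\big]-D(\mathcal R(\omega_i)\|\omega_i)\ \le\ \tfrac12\varepsilon_i\log(1+1/p_i).\end{aligned}$$
Part 1 and Eq. (1) yield $\varepsilon_i'\le\sqrt{224\,\varepsilon_i\log(1+1/p_i)}$. Average over $i$, using Cauchy–Schwarz and $\sum_ip_i\log(1+1/p_i)\le\log(1+k)$. ∎

The recoverability theorems of [Wil15, JRS+18] say that a small $\delta(\omega)$ allows $\omega$ to be recovered from $\mathcal E(\omega)$. Part 1 adds that, when $\mathcal E$ is PPT, the recovery channel can be taken to be measure-and-prepare.

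### 5.2 Pure data

For pure samples $\psi_i$ there is a simpler bound, which is informative even when reconstruction is poor. Let $f(\rho)=\sum_ip_i\operatorname{tr}[\psi_i\mathcal R(\psi_i)]$. Consider the model $\rho_{\rm lab}=\sum_ip_i\psi_i\otimes|i\rangle\langle i|$, whose latent system holds the label. Its round trip performs the square-root measurement and prepares the guessed sample, a strategy studied in [FS03].

**Proposition 13.** Every model $\rho$ of a source with pure samples satisfies $f(\rho_{\rm lab})\ge f(\rho)^2$. In particular $1-f(\rho_{\rm lab})\le2(1-f(\rho))$.

*Proof.* See App. A.3. ∎

## 6 Data that need an entangled model

We now show that the dependence on the source in parts 2 and 3 of Thm. 12 cannot be removed. We use the following result.

**Theorem 14** ([CF26, Thm. 1]). For every integer $t\ge1$ there is a unital PPT channel $\Phi$ on a finite-dimensional system such that $\Phi^t$ is not EB.

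The channels constructed there are far from being autoencoders, since $\Phi^{t+1}$ is completely depolarising. We make three changes. We add a clock, so that the channel becomes its own Petz channel. We take tensor powers to amplify the surviving entanglement, in the spirit of [BS10]. Finally we average the inputs along their orbits, a device familiar from the construction of catalysts [DFLY05].

The amplification step is the following lemma.

**Lemma 15.** Let $\mathcal N$ be a channel that is not EB. Let $\{\varphi_x\}$ be a finite family of input states spanning the Hermitian operators. For a string $\mathbf x=(x_1,\dots,x_n)$ put $\varphi_{\mathbf x}=\bigotimes_s\varphi_{x_s}$. For every $\eta>0$ there are $n$ and operators $0\preceq B_{\mathbf x}\preceq1$ such that, for uniformly random $\mathbf x$,
$$\mathbb E\operatorname{tr}\big[B_{\mathbf x}\,\mathcal N^{\otimes n}(\varphi_{\mathbf x})\big]\ge1-\eta,\qquad\mathbb E\operatorname{tr}\big[B_{\mathbf x}\,\mathcal K(\varphi_{\mathbf x})\big]\le\eta,$$
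where the second bound holds for every EB channel $\mathcal K$ acting jointly on the $n$ systems.

*Proof.* See App. A.4. ∎

**Theorem 16.** For every $\varepsilon>0$ there are a data source, with uniform probabilities and maximally mixed average, and a model $\rho$ of it such that:

1. the round trip of $\rho$ reconstructs every sample to trace distance at most $\varepsilon$;
2. every EB channel $\mathcal K$ has $\operatorname{err}(\mathcal K)\ge1-\varepsilon$.

In particular every separable model of this source, with a latent system of any size, has error at least $1-\varepsilon$.

*Proof.* Let $m=\lceil1/\varepsilon\rceil$ and take $\Phi$ from Thm. 14 with $t=2m$. Add a clock with basis $|c\rangle$, $c\in\mathbb Z_{4m+1}$, and define
$$\mathcal U(B)=\sum_c\langle c|B|c\rangle\,|c+1\rangle\langle c+1|,\qquad\mathcal A=\tfrac12\big(\Phi\otimes\mathcal U+\Phi^*\otimes\mathcal U^*\big).$$
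Then $\mathcal A$ is a unital PPT channel with $\mathcal A^*=\mathcal A$.

The only walk of $2m$ steps from clock value $0$ to clock value $2m$ moves forward at every step. The corresponding block of $\mathcal A^{2m}$ is thus $4^{-m}\Phi^{2m}$, and so $\mathcal A^{2m}$ is not EB.

Let $\{\varphi_x\}$ list the rank-one projectors of enough orthonormal bases to span the Hermitian operators. Their average is maximally mixed. Apply Lem. 15 to $\mathcal A^{2m}$ with $\eta=\varepsilon^2/(4m)$, and let $X$ and $Y$ each consist of $n$ copies of the system on which $\mathcal A$ acts.

The state $\rho=J(\mathcal A^{\otimes n})/\dim X$ is PPT with maximally mixed marginals, and it has $\mathcal E=\mathcal D=\mathcal A^{\otimes n}$. Hence $\mathcal R^m=(\mathcal A^{2m})^{\otimes n}$. As the source take the uniform distribution on
$$\sigma_{\mathbf x}=\mathcal C(\varphi_{\mathbf x}),\qquad\text{where}\quad\mathcal C=\frac1m\sum_{j=0}^{m-1}\mathcal R^j.$$
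Its average is maximally mixed, so $\rho$ is a model of it. Part 1 follows from
$$\mathcal R(\sigma_{\mathbf x})-\sigma_{\mathbf x}=\tfrac1m\big(\mathcal R^m(\varphi_{\mathbf x})-\varphi_{\mathbf x}\big).$$

For part 2, fix an EB channel $\mathcal K$ and $0\le j<m$. Consider the test that applies $\mathcal R^{m-j}$ and accepts on the outcome $B_{\mathbf x}$. On average over $\mathbf x$, it rejects $\mathcal R^j(\varphi_{\mathbf x})$ with probability at most $\eta$. It accepts $\mathcal K(\sigma_{\mathbf x})$ with average probability at most $\eta$, because $\mathcal R^{m-j}\circ\mathcal K\circ\mathcal C$ is EB. Monotonicity of the fidelity gives
$$\mathbb E\,F\big(\mathcal R^j(\varphi_{\mathbf x}),\mathcal K(\sigma_{\mathbf x})\big)\le2\sqrt\eta.$$
Since $\operatorname{tr}\sqrt{A+B}\le\operatorname{tr}\sqrt A+\operatorname{tr}\sqrt B$ for $A,B\succeq0$, it follows that
$$\mathbb E\,F\big(\sigma_{\mathbf x},\mathcal K(\sigma_{\mathbf x})\big)\le\frac1{\sqrt m}\sum_{j=0}^{m-1}2\sqrt\eta=\varepsilon.$$
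Eq. (1) completes the proof. ∎

Any proof of Thm. 16 must contain a disproof of the PPT$^k$ conjecture. Indeed $\operatorname{err}(\mathcal R^j)\le j\varepsilon$, so the theorem implies that $\mathcal R^j$ is not EB for any $j<1/\varepsilon-1$.

## 7 Discussion

The entanglement allowed in LS models can be indispensable for representing data. Thm. 12 shows how special the circumstances must be. Suppose a model has small error $\varepsilon$ while all models with a classical latent system have error at least $\frac12$. Then the source has $e^{\Omega(1/\varepsilon)}$ samples, and some sample has rank $e^{\Omega(1/\sqrt\varepsilon)}$. Moreover, *every* model of that source loses at least a universal constant amount of Holevo information in inference, even if it reconstructs almost perfectly.

The choice of training objective therefore matters. An objective that drives the information loss to zero produces models whose latent system can be measured at little cost in reconstruction. An objective that only drives the reconstruction error to zero need not.

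Several quantitative questions remain. We have no upper bound matching the rank lower bound, since the size of our example depends on that of the channels in Thm. 14 and on how robustly they preserve entanglement. We have not optimised the constant seven or the exponents in Thm. 12. The measurement in Thm. 8 is obtained as a limit, and we make no claim that it can be implemented efficiently. Finally, all our results concern the LS construction, and the same question can be asked for other state-over-time maps.

## References

[BBLW07] H. Barnum, J. Barrett, M. Leifer, A. Wilce. Generalized no-broadcasting theorem. *Phys. Rev. Lett.* 99, 240501 (2007).

[BS10] S. Beigi, P. W. Shor. Approximating the set of separable states using the positive partial transpose test. *J. Math. Phys.* 51, 042202 (2010).

[CF26] T. Correia, I. Faisal. Disproving the PPT$^k$ conjecture for every $k$: no fixed power breaks entanglement for all PPT channels. arXiv:2612.27195 (2026).

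[DBH26] S. Das, S. Bäuml, K. Horodecki. The composition of any two PPT channels is key breaking. arXiv:2612.02372 (2026).

[DFLY05] R. Duan, Y. Feng, X. Li, M. Ying. Multiple-copy entanglement transformation and entanglement catalysis. *Phys. Rev. A* 71, 042319 (2005).

[FI08] A. Fujiwara, H. Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. *J. Phys. A* 41, 255304 (2008).

[FS03] C. A. Fuchs, M. Sasaki. Squeezing quantum information through a classical channel. *Quantum Inf. Comput.* 3, 377 (2003).

[HH99] M. Horodecki, P. Horodecki. Reduction criterion of separability and limits for a class of distillation protocols. *Phys. Rev. A* 59, 4206 (1999).

[HHH99] M. Horodecki, P. Horodecki, R. Horodecki. General teleportation channel, singlet fraction, and quasidistillation. *Phys. Rev. A* 60, 1888 (1999).

[HHHO05] K. Horodecki, M. Horodecki, P. Horodecki, J. Oppenheim. Secure key from bound entanglement. *Phys. Rev. Lett.* 94, 160502 (2005).

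[HSR03] M. Horodecki, P. W. Shor, M. B. Ruskai. Entanglement breaking channels. *Rev. Math. Phys.* 15, 629 (2003).

[JRS+18] M. Junge, R. Renner, D. Sutter, M. M. Wilde, A. Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. *Ann. Henri Poincaré* 19, 2955 (2018).

[KJO26] H. Kang, S. Jeon, C. Oh. Bound entanglement is insufficient for an exponential quantum learning advantage. arXiv:2607.19017 (2026).

[KMP18] M. Kennedy, N. A. Manor, V. I. Paulsen. Composition of PPT maps. *Quantum Inf. Comput.* 18, 472 (2018).

[KS66] H. Kesten, B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37, 1463 (1966).

[LBB26] R. Lorenz, E. Brunner, M. Benedetti. Towards unsupervised representation learning for quantum data: quantum models with inference and generation. arXiv:2609.00372 (2026).

[LS13] M. S. Leifer, R. W. Spekkens. Towards a formulation of quantum theory as a causally neutral theory of Bayesian inference. *Phys. Rev. A* 88, 052130 (2013).

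[Ope26] OpenAI. Entanglement with zero distillable secret key in local dimension ten. Preprint, github.com/openai/math (2026).

[Par26] S.-J. Park. Every PPT channel has finite entanglement breaking index. arXiv:2608.13551 (2026).

[Pet88] D. Petz. Sufficiency of channels over von Neumann algebras. *Q. J. Math.* 39, 97 (1988).

[RJP18] M. Rahaman, S. Jaques, V. I. Paulsen. Eventually entanglement breaking maps. *J. Math. Phys.* 59, 062201 (2018).

[ROA17] J. Romero, J. P. Olson, A. Aspuru-Guzik. Quantum autoencoders for efficient compression of quantum data. *Quantum Sci. Technol.* 2, 045001 (2017).

[TKR+10] K. Temme, M. J. Kastoryano, M. B. Ruskai, M. M. Wolf, F. Verstraete. The $\chi^2$-divergence and mixing times of quantum Markov processes. *J. Math. Phys.* 51, 122201 (2010).

[TV18] G. Tóth, T. Vértesi. Quantum states with a positive partial transpose are useful for metrology. *Phys. Rev. Lett.* 120, 020506 (2018).

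[Wil15] M. M. Wilde. Recoverability in quantum information theory. *Proc. R. Soc. A* 471, 20150338 (2015).

## Appendix A. Proofs

Throughout, "the strip" means $0\le\operatorname{Re}z\le\frac12$. The analytic functions we interpolate are finite sums of terms $e^{cz}$ with real $c$ and with scalar, vector or operator coefficients. They are bounded on the strip. By the three-lines theorem, a norm bound on the two boundary lines therefore holds on the whole strip.

### A.1 Proofs for Sec. 2

*Proof of Lem. 1.* For part 1, apply the Kadison–Schwarz inequality to the unital completely positive maps $\Lambda^*$ and $c\mapsto\Lambda^*(c^{\mathsf T})$. It shows that $\Lambda^*(c)^\dagger\Lambda^*(c)$ is bounded above by both $\Lambda^*(c^\dagger c)$ and $\Lambda^*(cc^\dagger)$. Hence
$$\|\Lambda^*(c)\alpha^{1/2}\|_2\le\min\big\{\|c\beta^{1/2}\|_2,\ \|\beta^{1/2}c\|_2\big\}.$$
Put $\zeta=\beta^{1/4}c\beta^{1/4}$. By this inequality, the function $\Lambda^*(\beta^{-z}\zeta\beta^{z-1/2})\alpha^{1/2}$ has norm at most $\|\zeta\|_2$ on both boundary lines. Evaluating at $z=\frac14$ gives the first bound, and replacing $c$ by $c^\dagger$ gives the second. By Eq. (2), the two bounds say that the maps $\Delta_\alpha^{\mp1/4}T_\Lambda^\dagger$ are contractions.

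For part 2, note that $x\otimes1$ and $1\otimes y$ commute. Cauchy–Schwarz, applied in either order, gives
$$|\operatorname{tr}[\Xi(x\otimes y)]|\le\min\big\{\|x\alpha^{1/2}\|_2\|\alpha^{1/2}y\|_2,\ \|\alpha^{1/2}x\|_2\|y\alpha^{1/2}\|_2\big\}.$$
Put $\zeta=\alpha^{1/4}a\alpha^{1/4}$, $x=\alpha^{-z}\zeta\alpha^{z-1/2}$ and $y=\alpha^{z-1/2}\zeta\alpha^{-z}$. The minimum is at most $\|\zeta\|_2^2$ on both boundary lines, and $x=y=a$ at $z=\frac14$. ∎

*Proof of Lem. 2.* The function $h=1-\operatorname{Re}g$ is non-negative and harmonic on the disc with centre $\frac14$ and radius $\frac14$. Harnack's inequality gives
$$h(x)\ge\frac{x}{1/2-x}\,h(\tfrac14)\ge2x\,h(\tfrac14).\qquad∎$$

### A.2 Proofs for Sec. 4

*Proof of Lem. 6.* Let $\Lambda_1$ map $A$ to $B$, let $\Lambda_2$ map $B$ to $C$, and let $E$ be the environment of $\mathcal N$. Purify the reference state $\alpha$ as $\sum_j|j\rangle\otimes\alpha^{1/2}|j\rangle$ on $A'\otimes A$. Applying $\Lambda_1$ gives a PPT state $\omega$ on $A'\otimes B$. Applying the Stinespring isometry of $\mathcal N$ instead gives a unit vector $\Psi$ on $A'\otimes C\otimes E$. We write $\langle\cdot\rangle$ for expectation values in these states.

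Fix a Hermitian $\xi$, and let $a=(\alpha^{-1/4}\xi\alpha^{-1/4})^{\mathsf T}$ act on $A'$. For $\Lambda\in\{\mathcal N,\mathcal N^c\}$, with $\beta=\Lambda(\alpha)$, completing the square gives
$$\|T_\Lambda\xi\|_2^2=\max_{c=c^\dagger}\Big(2\langle a\otimes c\rangle-\|\beta^{1/4}c\beta^{1/4}\|_2^2\Big).\tag{3}$$

*Step 1: an estimate of $a$ from the middle system.* Take the maximiser $c$ for $\mathcal N$. Put $b=\Lambda_2^*(c)$ and $v=\langle(a-b)^2\rangle^{1/2}$. Lem. 1(1) applied to $\Lambda_2$ gives
$$\|T_{\mathcal N}\xi\|_2^2\le2\langle a\otimes b\rangle-\langle b^2\rangle=\langle a^2\rangle-v^2.\tag{4}$$

*Step 2: a commutator bound.* We claim that every Hermitian $Z$ on $A'\otimes C$ satisfies
$$|\langle[a,Z]\rangle|\le2v\,\langle Z^2\rangle^{1/2}.\tag{5}$$
Put $Z'=(\mathcal I\otimes\Lambda_2^*)(Z)$ and let $\Gamma$ denote partial transposition on $B$. We have
$$[a,Z']=(a-b)Z'-(Z'a-bZ'),\qquad(Z'a-bZ')^\Gamma=Z'^{\,\Gamma}(a-b^{\mathsf T}).$$
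Therefore
$$\langle[a,Z]\rangle=\operatorname{tr}\big[\omega(a-b)Z'\big]-\operatorname{tr}\big[\omega^\Gamma Z'^{\,\Gamma}(a-b^{\mathsf T})\big].$$

Both $\omega$ and $\omega^\Gamma$ are states, and
$$\operatorname{tr}[\omega(a-b)^2]=\operatorname{tr}[\omega^\Gamma(a-b^{\mathsf T})^2]=v^2.$$
Both $\Lambda_2^*$ and $\Lambda_2^*(\cdot)^{\mathsf T}$ are unital and completely positive. By Kadison–Schwarz, $\operatorname{tr}[\omega Z'^2]$ and $\operatorname{tr}[\omega^\Gamma(Z'^{\,\Gamma})^2]$ are therefore both at most $\langle Z^2\rangle$. Applying Cauchy–Schwarz to each of the two terms proves Eq. (5).

*Step 3: an estimate of $a$ from the environment.* Choose a Hermitian $e$ on $E$ that minimises the norm of $u=(a-e)\Psi$. Then $\operatorname{Re}\langle e'\Psi,u\rangle=0$ for all Hermitian $e'$ on $E$.

Take a Schmidt decomposition $\Psi=\sum_{j\le q}\sqrt{\lambda_j}\,|j\rangle|j\rangle$ across $A'C:E$, where $q=\dim E$ and all $\lambda_j>0$. Extend the first basis to all of $A'\otimes C$ and write $u=\sum_{l,j}u_{lj}|l\rangle|j\rangle$. The orthogonality condition says that the matrix $(\sqrt{\lambda_l}\,u_{lj})_{l,j\le q}$ is anti-Hermitian.

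Consequently the entries $Z_{lj}=-iu_{lj}/\sqrt{\lambda_j}$, defined for $j\le q$ and all $l$, extend to a Hermitian operator $Z$ on $A'\otimes C$. It satisfies $u=iZ\Psi$. By orthogonality and Eq. (5),
$$\|u\|^2=\operatorname{Re}\langle a\Psi,iZ\Psi\rangle\le\tfrac12|\langle[a,Z]\rangle|\le v\|u\|.$$
Thus $\langle(a-e)^2\rangle\le v^2$.

Now use $e$ in Eq. (3) for $\mathcal N^c$. Cauchy–Schwarz gives $\|\beta^{1/4}e\beta^{1/4}\|_2^2\le\langle e^2\rangle$, so
$$\|T_{\mathcal N^c}\xi\|_2^2\ge\langle a^2\rangle-\langle(a-e)^2\rangle\ge\langle a^2\rangle-v^2.$$
Together with Eq. (4), this proves the lemma. ∎

*Proof of Lem. 7.* Write $\hat a=\alpha^{1/4}a\alpha^{1/4}$. By Eq. (2) and self-adjointness of $S$, we have $\widehat{\mathcal S^*(a)}=S\hat a$.

For a measurement with outcome probabilities $q_y=\operatorname{tr}[\alpha M_y]$ and for Hermitian $\xi$,
$$\langle\xi,P_{\mathcal M}\xi\rangle=\sum_y\frac{\langle\hat M_y,\xi\rangle^2}{q_y}.\tag{6}$$
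Call a real function $w$ an *estimator* of $a$ if $\sum_yw(y)M_y=a$, and call $\sum_yq_yw(y)^2$ its *cost*. Completing the square in each term of Eq. (6) gives
$$\langle\xi,P_{\mathcal M}\xi\rangle\ge2\langle\hat a,\xi\rangle-\operatorname{cost}(w).\tag{7}$$

Let $\Pi$ be the spectral projector of $S$ onto the eigenvalues $\lambda$ with $2\lambda^2>1$. We construct measurements $\mathcal M_t$ for which every Hermitian $a$ with $\Pi\hat a=\hat a$ has an estimator of cost at most $\langle\hat a,g_t(S)\hat a\rangle$. Here $g_0$ is a positive constant and, on these eigenvalues,
$$g_{t+1}(\lambda)=\frac{g_t(\lambda)+1}{2\lambda^2}.$$

For $\mathcal M_0$ take any informationally complete measurement. Estimators can then be chosen linearly in $a$, so a large enough $g_0$ works.

For the induction step set $\mathcal M_{t+1}=(\mathcal M_t\otimes\mathcal M_t)\circ\mathcal B$. Given $a$, define $a'$ by $\hat a'=S^{-1}\hat a$, inverting $S$ on the range of $\Pi$. Let $w$ be the estimator of $a'$ for $\mathcal M_t$. Then $\frac12(w(y)+w(y'))$ is an estimator of $\mathcal S^*(a')=a$ for $\mathcal M_{t+1}$. Both marginals of $\mathcal B(\alpha)$ equal $\alpha$, so by Lem. 1(2) its cost is
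$$\tfrac12\operatorname{cost}(w)+\tfrac12\operatorname{tr}[\mathcal B(\alpha)(a'\otimes a')]\le\tfrac12\big\langle\hat a',(g_t(S)+1)\hat a'\big\rangle=\big\langle\hat a,g_{t+1}(S)\hat a\big\rangle.$$
This completes the induction.

Taking $\hat a=g_t(S)^{-1}\Pi\xi$ in Eq. (7) gives $P_{\mathcal M_t}\succeq g_t(S)^{-1}\Pi$. Since $2\lambda^2>1$, we have $g_t(\lambda)\to1/(2\lambda^2-1)$. The lower bounds therefore converge to $(2S^2-1)\Pi\succeq2S^2-1$.

It remains to show that the set of all maps $P_{\mathcal M}$ is compact. Measurements correspond to finite decompositions $\alpha=\sum_yq_y\phi_y$ into states, via $q_y\phi_y=\alpha^{1/2}M_y\alpha^{1/2}$. By Eq. (6),
$$P_{\mathcal M}=\sum_yq_y\,|\tilde\phi_y\rangle\langle\tilde\phi_y|,\qquad\tilde\phi=\alpha^{-1/4}\phi\,\alpha^{-1/4}.$$
The pairs $(\phi,|\tilde\phi\rangle\langle\tilde\phi|)$ form a compact set in a finite-dimensional space, so their convex hull is compact. The maps $P_{\mathcal M}$ form its slice at first coordinate $\alpha$. Any limit point of the sequence $P_{\mathcal M_t}$ thus comes from a measurement with the required property. ∎

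### A.3 Proofs for Sec. 5

*Proof of Lem. 9.* Put $\xi=\omega^{1/2}$, $a=\xi\sigma^{-1/2}$ and $\Delta=\Delta_\sigma$. The maps $A_\pm=T\Delta^{\pm1/4}$ are contractions by Lem. 1(1).

Let $V$ be a Stinespring isometry of $\mathcal R$. Viewed as vectors, $V\xi$ and $aV\sigma^{1/2}$ purify $\mathcal R(\omega)$ and $a\sigma a^\dagger=\omega$, respectively. Uhlmann's theorem and Eq. (2) for $\mathcal R$ give
$$F(\omega,\mathcal R(\omega))\ge\operatorname{Re}\operatorname{tr}\big[\xi\,\mathcal R^*(a)\sigma^{1/2}\big]=\operatorname{Re}\langle\xi,\Delta^{-1/4}P\Delta^{1/4}\xi\rangle=\operatorname{Re}\langle A_-\xi,A_+\xi\rangle.$$
Let $A=\frac12(A_++A_-)$ and $W=(1-A^\dagger A)^{1/2}$. Since $\|A_\pm\xi\|_2\le1$, the right-hand side is at least
$$2\|A\xi\|_2^2-1=1-2\|W\xi\|_2^2.$$

Now $T=As$, where $s=2(\Delta^{1/4}+\Delta^{-1/4})^{-1}$ satisfies $0\preceq s\preceq1$. Using $1-s^2\succeq(1-s)^2$ and $\|W\|\le1$, we find
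$$L_\rho(\xi)=\langle\xi,(1-s^2)\xi\rangle+\|Ws\xi\|_2^2\ge\|W(1-s)\xi\|_2^2+\|Ws\xi\|_2^2\ge\tfrac12\|W\xi\|_2^2.$$
The claim follows. ∎

*Proof of Lem. 10.* By continuity we may assume that $\omega$ has full rank. Then so does $\omega'=\mathcal E(\omega)$. Let $V$ be a Stinespring isometry of $\mathcal E$ and define
$$G(z)=\omega'^{\,z}\tau^{-z}\,V\,\sigma^z\omega^{1/2-z},\qquad g(z)=\langle G(0),G(z)\rangle.$$

On the line $\operatorname{Re}z=0$ we have $\|G(z)\|_2=1$, because $V$ is an isometry. The same holds on $\operatorname{Re}z=\frac12$, because $\mathcal E(\sigma)=\tau$. Hence $|g|\le1$ on the strip.

Direct computation gives $g(0)=1$ and $g'(0)=-\delta(\omega)$. Letting $x\to0$ in Lem. 2 yields $\operatorname{Re}g(\frac14)\ge1-\delta(\omega)/2$. On the other hand,
$$|g(\tfrac14)|^2\le\|G(\tfrac14)\|_2^2=\langle\omega'^{1/2},T\omega^{1/2}\rangle\le\|T\omega^{1/2}\|_2.$$
Since $y^4\ge4y-3$ for all real $y$, we conclude that $\|T\omega^{1/2}\|_2^2\ge1-2\delta(\omega)$. ∎

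*Proof of Lem. 11.* Put $\ell=\log(er/\varepsilon)\ge1$. We may assume $42\sqrt\varepsilon\,\ell\le1$, since otherwise the claim is trivial.

*Step 1: an analytic family of contractions.* Let $K_j$ be Kraus operators of $\mathcal R$. Consider the Hilbert space of tuples $\zeta=(\zeta_j)_j$ of operators on $X$, on which $\Delta=\Delta_\sigma$ acts entrywise. The tuple $\kappa=(K_j\sigma^{1/2})_j$ is a unit vector. Since $\sum_ip_i\sigma_i=\sigma$, the formulas
$$(W_0\zeta)_{ij}=\sqrt{p_i}\;\zeta_j\,\sigma^{-1/2}\sigma_i^{1/2},\qquad(W_1\zeta)_{ij}=\sqrt{p_i}\;\sigma_i^{1/2}\sigma^{-1/2}\,\zeta_j$$
define two isometries into the space of doubly indexed tuples.

Let $\pi_i$ be the spectral projector of $\sigma_i$ onto the eigenvalues that are at least $e^{-\ell}$. Define the projector $\Pi$ by $(\Pi\theta)_{ij}=\pi_i\theta_{ij}\pi_i$. On its range define $(\Delta_1\theta)_{ij}=\sigma_i\theta_{ij}\sigma_i^{-1}$, so that $\|\log\Delta_1\|\le\ell$. Set
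$$U(z)=\Delta_1^z\,\Pi W_0\,\Delta^{-z}.$$
Then $U(0)=\Pi W_0$ and $U(\frac12)=\Pi W_1$. Imaginary shifts of $z$ multiply $U$ by unitaries, so $\|U(z)\|\le1$ on the strip. Moreover,
$$\|U(\tfrac14)\kappa\|^2=\sum_{i,j}p_i\big\|\pi_i\sigma_i^{1/4}\sigma^{-1/4}K_j\sigma^{1/4}\sigma_i^{1/4}\pi_i\big\|_2^2\le\sum_ip_i\langle\sigma_i^{1/2},P\sigma_i^{1/2}\rangle.\tag{8}$$
It therefore suffices to bound $\|U(\frac14)\kappa\|$ from below.

*Step 2: using the reconstruction error.* Draw $i$ with probability $p_i$. Draw a vector $|a\rangle$ from an eigenbasis of $\sigma_i$, with probability equal to its eigenvalue $\lambda_a$. Apply $\mathcal R$ and measure in the same basis, obtaining $b$. The probability of $(i,a,b)$ is $\sum_j|\langle b|(W_0\kappa)_{ij}|a\rangle|^2$.

The laws of $(i,a)$ and $(i,b)$ are within total variation distance $\varepsilon$. By the rank assumption $\Pr[\lambda_a<e^{-\ell}]\le re^{-\ell}\le\varepsilon$, and so $\Pr[\lambda_b<e^{-\ell}]\le2\varepsilon$. Hence
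$$\|(1-\Pi)W_0\kappa\|^2\le3\varepsilon.\tag{9}$$

The function $\log\max\{\lambda,e^{-\ell}\}$ takes values in $[-\ell,0]$, so its means at $\lambda_a$ and at $\lambda_b$ differ by at most $\varepsilon\ell$. Restricting to the event $\lambda_a,\lambda_b\ge e^{-\ell}$ changes this difference by at most $3\varepsilon\ell$. Thus
$$\big|\langle\Pi W_0\kappa,(\log\Delta_1)\,\Pi W_0\kappa\rangle\big|\le4\varepsilon\ell.\tag{10}$$

*Step 3: using the symmetry of the round trip.* Write $\sigma=\sum_x\mu_xe_x$ with orthogonal rank-one projectors $e_x$. In the spectral distribution of $\log\Delta$ in the vector $\kappa$, the pair $(x,y)$ contributes the value $\log(\mu_y/\mu_x)$ with weight
$$\mu_x\operatorname{tr}[e_y\mathcal R(e_x)]=\sqrt{\mu_x\mu_y}\,\langle e_y,Pe_x\rangle.$$
This weight is symmetric in $x$ and $y$ because $P$ is self-adjoint. The distribution is therefore symmetric about zero.

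Decompose $\kappa=\kappa_-+\kappa_0+\kappa_+$ according to whether $\log\Delta$ lies below, in or above the interval $[-2\ell,2\ell]$. By the symmetry, $\|\kappa_+\|=\|\kappa_-\|$ and $\langle\kappa,(\log\Delta)\kappa_0\rangle=0$.

From $\Pi W_0=\Delta_1^{-1/2}U(\frac12)\Delta^{1/2}$ we obtain
$$\|\Pi W_0\kappa_-\|\le e^{\ell/2}e^{-\ell}\|\kappa_-\|\le\sqrt\varepsilon\,\|\kappa_-\|.$$
Together with Eq. (9) this gives
$$\|\kappa_-\|^2=\langle W_0\kappa,W_0\kappa_-\rangle\le(1+\sqrt3)\sqrt\varepsilon\,\|\kappa_-\|,$$
and so
$$\|\kappa-\kappa_0\|=\sqrt2\,\|\kappa_-\|\le4\sqrt\varepsilon.\tag{11}$$

*Step 4: continuation to $z=\frac14$.* Let $g(z)=\langle W_0\kappa,U(z)\kappa_0\rangle$, which is bounded by $1$ on the strip. By Eqs. (9) and (11),
$$\operatorname{Re}g(0)=\|\kappa_0\|^2-\operatorname{Re}\big\langle(1-\Pi)W_0\kappa,(1-\Pi)W_0\kappa_0\big\rangle\ge1-16\varepsilon-\sqrt3(\sqrt3+4)\varepsilon\ge1-26\varepsilon.$$

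Using $\langle\kappa,(\log\Delta)\kappa_0\rangle=0$, the derivative at zero is
$$g'(0)=\big\langle\Pi W_0\kappa,(\log\Delta_1)\Pi W_0\kappa_0\big\rangle+\big\langle(1-\Pi)W_0\kappa,W_0(\log\Delta)\kappa_0\big\rangle.$$
Eqs. (9)–(11) then give
$$|g'(0)|\le4\varepsilon\ell+4\sqrt\varepsilon\,\ell+2\sqrt{3\varepsilon}\,\ell\le12\sqrt\varepsilon\,\ell.$$
Also $|g''|\le(\ell+2\ell)^2=9\ell^2$ on the strip, since $U'=(\log\Delta_1)U-U\log\Delta$ and $\|U\|\le1$.

Take $x=2\sqrt\varepsilon/\ell$, which is less than $\frac14$. Taylor's theorem gives
$$1-\operatorname{Re}g(x)\le(26+24+18)\varepsilon=68\varepsilon.$$
By Lem. 2, $1-\operatorname{Re}g(\frac14)\le17\sqrt\varepsilon\,\ell$. With Eq. (11) it follows that $\|U(\frac14)\kappa\|\ge1-21\sqrt\varepsilon\,\ell$. Squaring and using Eq. (8) proves the lemma. ∎

*Proof of Prop. 13.* The operator $J=J(\mathcal R)$ is positive and has positive partial transpose. The reduction criterion [HH99] gives $J\preceq(\operatorname{tr}_2J)\otimes1=1$.

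Put $\Omega=\sum_ip_i\psi_i\otimes\psi_i$, and let $\sigma$ act on the first factor. By Cauchy–Schwarz,
$$f(\rho)^2=\operatorname{tr}[J\Omega]^2\le\operatorname{tr}\big[\sigma^{1/2}J\sigma^{1/2}J\big]\ \operatorname{tr}\big[\sigma^{-1/2}\Omega\,\sigma^{-1/2}\Omega\big].$$
The first factor is at most $\operatorname{tr}[\sigma^{1/2}J\sigma^{1/2}]=1$. The second equals
$$\sum_{i,j}p_i\operatorname{tr}[\psi_iM_j]\operatorname{tr}[\psi_i\psi_j],\qquad M_j=p_j\sigma^{-1/2}\psi_j\sigma^{-1/2},$$
which is $f(\rho_{\rm lab})$. ∎

### A.4 Proofs for Sec. 6

*Proof of Lem. 15.* The operator $J(\mathcal N)$ lies outside the closed cone of separable operators. So there is a Hermitian $W$ with
$$\gamma:=\operatorname{tr}[WJ(\mathcal N)]>0,\qquad\operatorname{tr}[W(M\otimes\phi)]\le0\quad\text{for all }M,\phi\succeq0.$$
Since the $\varphi_x$ span the Hermitian operators, we can write $W=\mathbb E_x[\varphi_x\otimes A_x]$ with Hermitian $A_x$. Rescale $W$ so that $\|A_x\|\le1$ for all $x$.

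Given $\mathbf x$, measure $A_{x_s}$ on the $s$-th output system, obtaining $a_s\in[-1,1]$. Let $B_{\mathbf x}$ be the projector onto the event $\sum_sa_s\ge n\gamma/2$.

For the channel $\mathcal N^{\otimes n}$ and random $\mathbf x$, the $a_s$ are independent with mean $\gamma$. By Hoeffding's inequality the event fails with probability at most $e^{-n\gamma^2/8}$.

Now let $\mathcal K(\cdot)=\sum_y\operatorname{tr}[M_y\,\cdot\,]\phi_y$ be EB. Fix $s$, and fix the values of $(x_{s'},a_{s'})$ for all $s'\ne s$. As a function of $(x_s,a_s)$, the joint probability is proportional to
$$\sum_y\operatorname{tr}[M_y'\varphi_{x_s}]\ \operatorname{tr}[\phi_y'\,\Pi_{a_s|x_s}].$$
Here $\Pi_{a|x}$ are the spectral projectors of $A_x$. The operators $M'_y,\phi'_y\succeq0$ arise by contracting $M_y$ and $\phi_y$ with the fixed states and projectors on the other systems.

The conditional mean of $a_s$ is thus a positive multiple of $\sum_y\operatorname{tr}[W(M'_y\otimes\phi'_y)]\le0$. Hence the partial sums of the $a_s$ form a supermartingale with increments in $[-1,1]$. By Azuma's inequality the event has probability at most $e^{-n\gamma^2/8}$.

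It remains to choose $n$ with $e^{-n\gamma^2/8}\le\eta$. ∎
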